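\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\cI{\mathcal{I}}
\def\cJ{\mathcal{J}}
\def\cT{\mathcal{T}}
\def\veps{\varepsilon}
\def\oY{\overline{Y}}
\newcommand{\dv}[1]{\,{\mathrm d}#1}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diver}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\begin{document}
\title[Optimal transport on random meshes]{Superconvergence of the Lagrange
multipliers of discretized optimal transport on random meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
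\subjclass{65K10, 49Q22, 90C08, 60D05}
\keywords{Optimal transport, Lagrange multipliers, maximum norm,
superconvergence, Poisson--Delaunay triangulation}

\begin{abstract}
Discretizing both marginals of an optimal transport problem gives a linear
program whose Lagrange multipliers approximate the Kantorovich potentials.
Experiments have suggested that they converge quadratically in the maximum
norm. We prove that this holds, up to logarithms, for all regular problems in
dimensions $d\ge4$, provided that one of the two meshes is the Delaunay
triangulation of random points. For $d=2,3$ we obtain the orders $3/2$
and~$7/4$, and the expected multipliers converge quadratically in every
dimension $d\ge2$. On uniform meshes quadratic convergence fails: for an open
set of smooth problems the order is at most~$3/2$.
\end{abstract}
\maketitle

\section{Introduction}
An optimal transport problem becomes a finite linear program when its marginals
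$\mu$ and $\nu$ are replaced by measures on the nodes of two meshes of size~$h$.
The {\em Lagrange multipliers} $\phi_h$ and $\psi_h$ of this program approximate
the Kantorovich potentials $\phi$ and $\psi$, which determine the transport map.
They also indicate which pairs of nodes can carry mass. The multilevel method of
Bartels and Hertzog~\cite{BH17} uses coarse multipliers to select such pairs,
with a tolerance proportional to~$h^2$. That choice reflects the quadratic
convergence in $L^\infty$ which they report experimentally for regular
solutions, while their error analysis concerns the optimal cost. In this article
we ask whether, and on which meshes, the multipliers have this accuracy.

The answer depends on the meshes. We consider smooth nondegenerate transport
problems with general costs on smooth domains in $\R^d$, $d\ge2$. Let the mesh
for $\mu$ be arbitrary and let the mesh for $\nu$ be the Delaunay triangulation
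of a Poisson point process. Our main result states that, with high probability,
all normalized multipliers satisfy
\[
\|\phi_h-\phi\|_{L^\infty}+\|\psi_h-\psi\|_{L^\infty}
\le C\,|\log h|^{C}\,h^{\min\{2,\,1+d/4\}}.
\]
For $d\ge4$ this is optimal up to the logarithmic factor. For $d=2,3$ we prove
quadratic convergence only for the expected multipliers, and we do not know
whether the exponents $3/2$ and $7/4$ for a single mesh are sharp. On uniform
meshes, in contrast, the error is at least of order $h^{3/2}$ for an open set of
problems. For these problems and $d\ge3$ a random mesh is therefore more
accurate than a uniform one by a power of~$h$.

The difficulty is specific to fully discrete problems. If one marginal has a
density, then the transport plan is determined by the gradient of a potential.
If both are discrete, then this relation only holds up to a {\em defect} of
order~$h$, and higher accuracy requires the defect to cancel on average. We show
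that its averages are controlled by the change of the optimal cost under smooth
deformations of the mesh. A slightly deformed Poisson process has almost the
same law as the original one, and the optimal cost is concentrated around its
mean. This forces the cancellation, without any uniqueness or strict convexity
in the linear program.

Error estimates of order $h^{1/2}$ for transport maps and plans in $L^2$ are due
to Berman~\cite{Ber21} and Li and Nochetto~\cite{LN21}. For smooth and uniformly
convex potentials, stability bounds as in~\cite{MBNW24} give first order for
plans. Ford~\cite{For26} bounds the diameter of the set of multipliers and shows
that it can be of order $h$ on grids. Higher orders are known when only one
marginal is discrete, cf.~\cite{NZ19} for the Oliker--Prussner scheme with
Dirichlet conditions and~\cite{GMS26} for $L^1$ estimates of empirical
potentials. We are not aware of a published second order estimate for the
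multipliers of the fully discrete problem.

Our proofs draw on several earlier ideas. Testing with solutions of the
linearized Neumann problem is also the basis of~\cite{GMS26}, where no defect
occurs. Our bound on the support of the plan is in the spirit of the variational
regularity theory of~\cite{GO20,GHO21}. Poisson--Delaunay meshes were used to
restore Euclidean symmetries in~\cite{CFL82}. Combining a shift of a random
environment with concentration of the minimal energy is a method from the theory
of disordered systems. The closest instance is the work of Dembin, Elboim,
Hadas, and Peled~\cite{DEHP24} on minimal surfaces, where the critical dimension
four arises in the same way. In their model the shift preserves the law exactly
and the energy contains a Dirichlet term. Neither property is available here.

The article is organized as follows. Section~\ref{sec_ot} describes the setting
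and states the results. In Section~\ref{sec_err} we express the error on
arbitrary meshes in terms of the defect. Section~\ref{sec_rand} bounds the
defect on random meshes, and Section~\ref{sec_unif} contains the lower bound for
uniform meshes.

\section{Discretized Optimal Transport}\label{sec_ot}
This section introduces the class of problems, their discretization, and the
form of the optimality conditions that we use. Balls $B_R(q)$ are closed, $h>0$
is sufficiently small, and $L=|\log h|$. Constants $C$, and those implied by
$\lesssim$ and $O(\cdot)$, depend only on the continuous problem unless stated
otherwise.

\subsection{Regular problems}
Let $X,Y\subset\R^d$, $d\ge2$, be bounded connected open sets with smooth
boundaries. Let $\mu$ and $\nu$ be probability measures with densities $f$ and
$g$ that are smooth and positive on $\overline X$ and $\oY$. The transport
problem minimizes $\int c\dv\pi$ among all measures $\pi\ge0$ with marginals
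$\mu$ and~$\nu$.

\begin{definition}
The problem is {\em regular} if there are open sets $X'\supset\overline X$ and
$Y'\supset\oY$, a smooth diffeomorphism $T:X'\to Y'$ with $T(X)=Y$ and
$T_\#\mu=\nu$, and smooth functions $\phi$ and $\psi$ such that
\[
r(x,y)=c(x,y)-\phi(x)-\psi(y)
\]
is continuous on $X'\times Y'$, is smooth near the graph of $T$, vanishes on
that graph, and satisfies $r(x,y)\ge\lambda|y-Tx|^2$ for some $\lambda>0$.
\end{definition}

Then $T$ is the optimal map and $\phi,\psi$ are Kantorovich potentials. For
$c(x,y)=|x-y|^2/2$ and uniformly convex $X$ and $Y$ every problem is regular.
Indeed, by~\cite{Caf96,Urb97} we have $T=\nabla\Phi$ with a uniformly convex
$\Phi\in C^\infty(\overline X)$, and it suffices to extend $\Phi$ to a small
convex neighbourhood of $\overline X$.

We assume regularity throughout and work in fixed compact neighbourhoods of
$\overline X$ and $\oY$. With the abbreviation $z=y-Tx$ and the positive
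definite matrix $H(y)=D_y^2r(T^{-1}y,y)$ we have
\begin{equation}\label{eq_r}
\lambda|z|^2\le r(x,y)\lesssim|z|^2,\qquad
\nabla_yr(x,y)=H(y)z+O(|z|^2),
\end{equation}
the latter for small $|z|$. We also use two standard properties of smooth
domains, valid for $X$ as well. We have $\nu(B_R(q))\sim R^d$ for $q\in\oY$ and
$R\lesssim1$, and any two points of $\oY$ are joined by a curve in $\oY$ whose
length is comparable to their distance.

\subsection{Discretization}
Let $\cT_{X,h}$ and $\cT_{Y,h}$ be finite triangulations that cover $X$ and $Y$
with simplices of diameter at most~$h$. Simplices that do not meet the
respective domain are discarded. No shape regularity is required. With the nodal
basis functions $\varphi_x$ and $\varphi_y$ we set, as in~\cite{BH17},
\[
\mu_h=\sum_x\Big(\int\varphi_x\dv\mu\Big)\delta_x,\qquad
\nu_h=\sum_y\Big(\int\varphi_y\dv\nu\Big)\delta_y.
\]
All weights are positive. We have $\int v\dv{\nu_h}=\int\cI_hv\dv\nu$ with the
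nodal interpolant $\cI_hv$, and likewise for $\mu_h$.

The discrete problem minimizes $\int c\dv{\pi_h}$ among all plans with marginals
$\mu_h$ and $\nu_h$. By {\em multipliers} we mean any solution
$(\phi_h,\psi_h)$ of its dual problem, regarded as a pair of piecewise affine
functions and normalized by $\int\psi_h\dv\nu=\int\psi\dv\nu$. Their error is
\[
\veps_h=\|\phi_h-\phi\|_{L^\infty(X)}+\|\psi_h-\psi\|_{L^\infty(Y)}.
\]

\subsection{Optimality conditions}\label{sec_opt}
We will have to perturb the second marginal. A finitely supported measure $\nu'$
is called {\em admissible} if
\[
\nu'=\int_Y\kappa(p)\dv{\nu(p)}
\]
with a {\em kernel} $\kappa$ such that $\kappa(p)$ is a probability measure on
$B_{2h}(p)$. The measure $\nu_h$ is admissible with
$\kappa(p)=\sum_y\varphi_y(p)\delta_y$.

Replacing $c$ by $r$ does not change optimal plans. We let $W(\nu')$ be the
minimum of $\int r\dv\pi$ among plans with marginals $\mu_h$ and $\nu'$. Any
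minimizer $\pi_h$ and any dual solution $(a,b)$ satisfy
\begin{equation}\label{eq_opt}
a(x)+b(y)\le r(x,y)
\end{equation}
for all atoms $x$ and $y$, with equality on the support of $\pi_h$. Pairs in
this support are called {\em active}. For $\nu'=\nu_h$ we take
$a=\phi_h-\phi$ and $b=\psi_h-\psi$.

Two auxiliary measures will be used. Gluing $\pi_h$ to the kernel gives a
measure $\gamma$ on triples $(x,y,p)$ under which $(x,y)$ has law $\pi_h$, the
point $p$ has law $\nu$, and $|y-p|\le2h$. Next, draw $x'$ from $\mu$, a node
$x$ with probability $\varphi_x(x')$, and $y$ from $\kappa(Tx')$. This gives a
feasible plan $\pi^0$ with $|z|\lesssim h$ on its support. In particular,
\begin{equation}\label{eq_energy}
\lambda\int|z|^2\dv{\pi_h}\le W(\nu')\lesssim h^2.
\end{equation}
We fix $K_0\ge10$ such that $K_0h/2$ bounds $|z|$ on the support of $\pi^0$ and
bounds the diameters of the images under $T$ of the simplices in $\cT_{X,h}$.

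\subsection{Main results}
We say that an event has {\em high probability} if it fails with probability at
most $C\exp(-L^2/C)$. This property is preserved under intersections of $h^{-C}$
events.

\begin{theorem}[Random meshes]\label{thm_rand}
Let the problem be regular and let $\cT_{X,h}$ be any fixed triangulation as
above. Let $\cT_{Y,h}$ consist of the simplices meeting $Y$ in the Delaunay
triangulation of a Poisson process in $\R^d$ with intensity $h^{-d}L^2$.

\noindent
{\rm(i)} With high probability all multipliers satisfy
\[
\veps_h\le CL^{2d+9}\,h^{\min\{2,\,1+d/4\}}.
\]
{\rm(ii)} Let $G$ be the event of high probability defined in
Section~\ref{sec_del}, which excludes large holes in the point set. For every
measurable choice of multipliers we have
\[
\big\|\E[\phi_h\,|\,G]-\phi\big\|_{L^\infty(X)}
+\big\|\E[\psi_h\,|\,G]-\psi\big\|_{L^\infty(Y)}\le CL^{2d+9}\,h^2.
\]
\end{theorem}

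We have not tried to optimize the powers of $L$.

\begin{theorem}[Uniform meshes]\label{thm_unif}
Let the problem be regular with $c(x,y)=|x-y|^2/2$, and assume that
$\partial_1\psi$ has a critical point $p_0\in Y$ with definite Hessian. Let both
meshes be obtained by scaling with the factor $h$ a fixed $\Z^d$-periodic
triangulation with node set $\Z^d$. Then all multipliers satisfy
$\veps_h\ge h^{3/2}/C$.
\end{theorem}

The condition on $\psi$ is open in the $C^3$ topology. It holds, for example, if
$Y$ is the unit ball and $\psi$ is a small nonzero multiple of $y_1|y|^2$.

\section{Error analysis}\label{sec_err}
The arguments of this section are deterministic. We fix an admissible measure
$\nu'$ and solutions $\pi_h$ and $(a,b)$ as in Section~\ref{sec_opt}, and define
\[
\Delta=h+\max\{|y-Tx|:(x,y)\text{ active}\}.
\]
Our first goal is the bound $\Delta\lesssim hL$.

\subsection{Preliminary estimates}
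A large displacement cannot be isolated.

\begin{lemma}\label{la_iso}
There is $q\in\oY$ with
\[
\int_{y\in B_{3\Delta}(q)}(|z|+h)^2\dv{\pi_h}\gtrsim\Delta^{d+2}.
\]
In particular, $\Delta\lesssim h^{2/(d+2)}$.
\end{lemma}

\begin{proof}
Let $k$ be a large integer, fixed below. If $\Delta\le4kh$ then any $q$ will do.
Otherwise let $(x_0,y_0)$ be active with $|y_0-Tx_0|=\Delta-h$. Join points of
$\oY$ closest to $Tx_0$ and to $y_0$ by a curve in $\oY$ of length $O(\Delta)$,
and let $q_1,\dots,q_k$ be equally spaced on it, including the endpoints.

Suppose that for each $i$ there is an active pair $(x_i,y_i)$ with
$y_i\in B_{\Delta/k}(q_i)$ and $|y_i-Tx_i|\le\Delta/k$. With $y_{k+1}=y_0$,
conditions~\eqref{eq_r} and~\eqref{eq_opt} give
\[
\frac{\lambda\Delta^2}{4}\le\sum_{i=0}^kr(x_i,y_i)
\le\sum_{i=0}^kr(x_i,y_{i+1})\le C\frac{\Delta^2}{k}.
\]
We fix $k$ so large that this is false. Then for one of the balls
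$B_{\Delta/k}(q_i)$ all active pairs with $y$ in the ball satisfy
$|z|>\Delta/k$. The $\nu'$-mass of that ball is at least
$\nu(B_{\Delta/(2k)}(q_i))\gtrsim\Delta^d$. This proves the first claim, and the
second follows from~\eqref{eq_energy}.
\end{proof}

We extend $b$ by setting
\[
u(p)=\min_x\big(r(x,p)-a(x)\big),
\]
where $x$ runs through the nodes of $\cT_{X,h}$. By~\eqref{eq_opt} we have $u=b$
on the atoms of~$\nu'$. Part~(ii) of the next lemma rests on an elementary bound
for subdifferentials of convex functions; see~\cite{CDM25} for more general
estimates of this kind.

\begin{lemma}\label{la_ext}
{\rm(i)} On every ball $B_{10d\Delta}(q)$ with $q\in\oY$ the function $u$ has
Lipschitz constant $O(\Delta)$, and $C|\cdot-q|^2-u$ is convex.

\noindent
{\rm(ii)} For almost every $p\in Y$ let $e(p)$ be the maximum of
$|\nabla u(p)-\nabla_yr(x,y)|$ over all active pairs with $|y-p|\le2h$. Then
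$e\lesssim\Delta$, and for $R\ge\Delta$ and $q\in\oY$ we have
\[
\int_{Y\cap B_R(q)}e\dv p\lesssim hR^d.
\]
\end{lemma}

\begin{proof}
(i) If $(x,y)$ is active and $x'$ is a node, then
$a(x')-a(x)\le r(x',y)\lesssim(|x-x'|+\Delta)^2$. Summation along a chain of
nodes with steps of length $O(\Delta)$ yields
\[
|a(x)-a(x')|\lesssim\Delta(|x-x'|+\Delta)
\]
for all nodes. Let $p\in B_{10d\Delta}(q)$, let $x$ attain the minimum in
$u(p)$, and let $x'$ be a node with $|p-Tx'|\lesssim\Delta$. Then
\[
\lambda|p-Tx|^2\le r(x',p)+a(x)-a(x')\lesssim\Delta^2+\Delta|p-Tx|,
\]
so that $|p-Tx|\lesssim\Delta$. On the ball, $u$ is thus a minimum of smooth
functions with gradients $O(\Delta)$ and bounded Hessians.

\noindent
(ii) The pointwise bound follows from~(i) and~\eqref{eq_r}. By a covering
argument it suffices to prove the integral bound for $R=\Delta$. The convex
function $v=C|\cdot-q|^2-u$ has Lipschitz constant $O(\Delta)$. With
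$t=4\sqrt d\,h$ we define
\[
V(p)=\sum_{i=1}^d\big(v(p+te_i)+v(p-te_i)-2v(p)\big).
\]
The difference of $v$ and its tangent plane at $p$ is nonnegative and convex. It
is bounded by $V(p)$ on the convex hull of the points $p\pm te_i$, which
contains $B_{4h}(p)$. Its subgradients on $B_{2h}(p)$ are therefore bounded by
$V(p)/(2h)$. For an active pair, the function $r(x,\cdot)-a(x)$ touches $u$ from
above at $y$, so $2C(y-q)-\nabla_yr(x,y)$ is a subgradient of $v$ at $y$. Hence
$e\lesssim h+V/h$.

Each term of $V$ has the form $w(p)-w(p-te_i)$ with $|w|\lesssim\Delta h$. The
ball $B_\Delta(q)$ differs from its translate by $te_i$ in a set of measure
$O(h\Delta^{d-1})$. Thus $\int_{B_\Delta(q)}V\lesssim h^2\Delta^d$.
\end{proof}

\subsection{The linearized problem}
For a function $\sigma$ with $\int_Y\sigma=0$ we let $\xi\in H^1(Y)$ solve the
Neumann problem
\begin{equation}\label{eq_neu}
\int_YH^{-1}\nabla\xi\cdot\nabla v\dv\nu=\int_Y\sigma v\dv p
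\qquad\text{for all }v\in H^1(Y).
\end{equation}
For $q\in\oY$ and $0<s\le1$ we fix a smooth probability density $\rho_{q,s}$
supported in $Y\cap B_s(q)$ with $|D^k\rho_{q,s}|\lesssim s^{-d-k}$ for $k\le2$.
We write $v_s(q)=\int v\rho_{q,s}$. The Poincar\'e inequality on a smooth domain
states that
\begin{equation}\label{eq_poi}
\|v-v_s(q)\|_{L^2(Y\cap B_s(q))}\lesssim s\|\nabla v\|_{L^2(Y\cap B_{Cs}(q))}.
\end{equation}
The following bounds are standard estimates for regularized Green's functions.

\begin{lemma}\label{la_green}
Let $q\in\oY$ and let $s>0$ be small. In each of the following cases $\xi$
extends to the $s$-neighbourhood of $Y$ with $|D^k\xi|\lesssim w_k$ for
$k=1,2,3$.

\noindent
{\rm(i)} The function $\sigma$ is supported in $B_s(q)$ with
$|D^k\sigma|\le s^{-d-k}$ for $k\le2$, and $w_k(y)=s(s+|y-q|)^{1-d-k}$.

\noindent
{\rm(ii)} We have $\sigma=\rho_{q,s}-g$ and $w_k(y)=(s+|y-q|)^{2-d-k}$.
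\end{lemma}

\begin{proof}
(i) Testing with $\xi$ and using~\eqref{eq_poi} gives
$\|\nabla\xi\|_{L^2}\lesssim s^{1-d/2}$. Let $R\ge Cs$, let $F\in L^2(Y;\R^d)$
vanish in $B_R(q)$, and let $v$ solve the Neumann problem with right-hand side
$\chi\mapsto\int F\cdot\nabla\chi$. Since $v$ solves the homogeneous problem in
$Y\cap B_R(q)$, interior and boundary Schauder estimates, cf.~\cite{GT01}, give
\[
\int_YF\cdot\nabla\xi=\int_Y\sigma v
\lesssim s\|\nabla v\|_{L^\infty(Y\cap B_{R/2}(q))}
\lesssim sR^{-d/2}\|F\|_{L^2}.
\]
Hence $\|\nabla\xi\|_{L^2(Y\setminus B_R(q))}\lesssim sR^{-d/2}$. Schauder
estimates on balls around $y$ of radius comparable to $s+|y-q|$ yield the bounds
in $\oY$. A higher order reflection at $\partial Y$ preserves them.

\noindent
(ii) We write $\sigma$ as the sum of the differences
$\rho_{q,2^js}-\rho_{q,2^{j+1}s}$ and a remainder that is bounded in $C^2$. The
bounds from~(i) add up to the asserted ones because $d+k>2$.
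\end{proof}

The central quantity of our analysis is the {\em defect}
\[
\cJ(\zeta)=\int_Y\zeta\cdot\nabla u\dv\nu
-\int\zeta(y)\cdot\nabla_yr(x,y)\dv{\pi_h},
\]
defined for continuous vector fields $\zeta$. Let $\xi$ be as in
Lemma~\ref{la_green} with $s\ge K_0\Delta$ and set $\zeta=H^{-1}\nabla\xi$. The
weights $w_k$ vary by a bounded factor on balls of radius $s$, and
$w_1\lesssim w_2$. Thus~\eqref{eq_r} and a Taylor expansion show that active
pairs satisfy
\[
\zeta(y)\cdot\nabla_yr(x,y)=\xi(y)-\xi(Tx)+O(w_2(y)|z|^2).
\]
Choosing $v=u$ in~\eqref{eq_neu} we obtain
\begin{equation}\label{eq_dual}
\int_Y\sigma u\dv p=\cJ(\zeta)+\int\big(\xi(y)-\xi(Tx)\big)\dv{\pi_h}
+O\Big(\int w_2(y)|z|^2\dv{\pi_h}\Big).
\end{equation}

\subsection{Support of the discrete plan}
We now combine~\eqref{eq_dual} with a local energy estimate.

\begin{proposition}\label{prop_supp}
We have $\Delta\le C_0hL$ with a constant $C_0$ that does not depend on the
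admissible measure or on the choice of solutions.
\end{proposition}

\begin{proof}
For $K_0\Delta\le R\le1$ we define
\[\begin{split}
\alpha_R^2&=\sup_{q\in\oY}R^{-d}\int_{y\in B_R(q)}(|z|+h)^2\dv{\pi_h},\\
\beta_R^2&=\sup_{q\in\oY}\,\min_{m\in\R}R^{-d}\int_{B_{4R}(q)}|b-m|^2\dv{\nu'}.
\end{split}\]
We have $h\lesssim\alpha_R\lesssim\Delta$. By covering, $\alpha_R$ also controls
the corresponding integrals over larger balls.

\noindent
(i) Let $0\le\eta\le1$ be equal to $1$ on $B_{2R}(q)$, vanish outside
$B_{3R}(q)$, and satisfy $|\nabla\eta|\le1/R$. The function
\begin{multline*}
\eta(Tx)\big(a(x)+m\big)+\eta(y)\big(b(y)-m\big)\\
=\eta(Tx)\big(a(x)+b(y)\big)+\big(\eta(y)-\eta(Tx)\big)\big(b(y)-m\big)
\end{multline*}
has the same integral with respect to $\pi_h$ and $\pi^0$. By~\eqref{eq_opt},
\[
\int\eta(Tx)\,r\dv{\pi_h}\le\int\eta(Tx)\,r\dv{\pi^0}
+\frac1R\int_{y\in B_{4R}(q)}|z|\,|b-m|\dv{(\pi_h+\pi^0)}.
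\]
The Cauchy--Schwarz inequality gives $\alpha_R^2\lesssim h^2+\alpha_R\beta_R/R$,
that is,
\begin{equation}\label{eq_cacc}
\alpha_R\lesssim h+\beta_R/R.
\end{equation}

\noindent
(ii) Let $s=K\Delta$ and $R=Ms$ with constants $K\ge K_0$ and $M\ge1$ that are
fixed below. By Lemma~\ref{la_iso} these radii tend to zero with $h$. Until $K$
and $M$ are fixed, constants are independent of both, except that $C_M$ may
depend on $M$.

For $q,q'\in\oY$ with $|q-q'|\le6R$ the function
$\sigma=(\rho_{q,s}-\rho_{q',s})/C_M$ satisfies the conditions of
Lemma~\ref{la_green}(i) with radius $7R$. The corresponding weights obey
$\int_Yw_1\lesssim RL$ and $\int_Yw_2\lesssim1$. Writing $\cJ(\zeta)$ as an
integral with respect to $\gamma$ and using Lemma~\ref{la_ext}(ii), we find
\[
|\cJ(\zeta)|\lesssim\int_Y(w_1e+h\Delta w_2)\dv p\lesssim hRL.
\]
In the second term on the right of~\eqref{eq_dual} we may replace $\pi_h$ by
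$\pi^0$, so this term is $O(hRL)$ as well. The last term is $O(\alpha_R^2)$.
Therefore
\begin{equation}\label{eq_means}
|u_s(q)-u_s(q')|\le C_M(hRL+\alpha_R^2).
\end{equation}

\noindent
(iii) We have $|\nabla u(p)|\lesssim|z|+e(p)$ and $|b(y)-u(p)|\lesssim h\Delta$
almost everywhere with respect to $\gamma$. With Lemma~\ref{la_ext}(ii) the
first bound implies
\[
\|\nabla u\|_{L^2(Y\cap B_{CR}(q))}^2\lesssim R^d(\alpha_R^2+h\Delta).
\]
We cover $Y\cap B_{5R}(q)$ by balls $B_s(q')$ with $s$-separated centres, and
apply~\eqref{eq_poi} and~\eqref{eq_means} on each of them. Taking $m=u_s(q)$ in
the definition of $\beta_R$ we get
\[
\beta_R\le C\big(h\Delta+s\alpha_R+s\sqrt{h\Delta}\big)+C_M(hRL+\alpha_R^2).
\]
Since $\alpha_R/R\lesssim1/K$, estimate~\eqref{eq_cacc} yields
\[
\alpha_R\le\Big(\frac CM+\frac{C_M}K\Big)\alpha_R+C_M\big(\sqrt{h\Delta}+hL\big).
\]
We fix first $M$ and then $K$ so that the factor in front of $\alpha_R$ is at
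most $1/2$. Lemma~\ref{la_iso} now gives
$\Delta\lesssim\alpha_R\lesssim\sqrt{h\Delta}+hL$, which proves the claim.
\end{proof}

From now on we write $\delta=K_0C_0hL$, so that $\delta\ge K_0\Delta$. The
optimal cost is stable under local changes of the kernel, measured in the total
variation norm $\|\cdot\|$.

\begin{corollary}\label{cor_stab}
Admissible measures $\nu',\nu''$ with kernels $\kappa',\kappa''$ satisfy
\[
|W(\nu')-W(\nu'')|\lesssim h\delta\int_Y\|\kappa'(p)-\kappa''(p)\|\dv{\nu(p)}.
\]
\end{corollary}

\begin{proof}
The pair $(a,u)$ associated with $\nu'$ is optimal in the dual problem for
$\nu'$ and feasible in that for $\nu''$. Hence
\begin{equation}\label{eq_conv}
W(\nu'')-W(\nu')\ge\int u\dv{(\nu''-\nu')}.
\end{equation}
The oscillation of $u$ on $B_{2h}(p)$ is $O(h\delta)$. This gives one
inequality, and the other follows by exchanging the two measures.
\end{proof}

\subsection{Error representation}
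For $q\in Y$ let $\xi_q$ be the function from Lemma~\ref{la_green}(ii) with
$s=\delta$, and set $\zeta_q=H^{-1}\nabla\xi_q$. These vector fields depend on
$h$ but not on the meshes.

\begin{proposition}\label{prop_rep}
Let $\nu'=\nu_h$. For all $q\in Y$ we have
\begin{gather*}
(\psi_h-\psi)(q)=u(q)+O(\delta^2),\qquad
(\phi_h-\phi)(T^{-1}q)=-u(q)+O(\delta^2),\\
u(q)=\cJ(\zeta_q)+O(\delta^2L).
\end{gather*}
\end{proposition}

\begin{proof}
On a simplex of diameter at most $h$ we have
$|v-\cI_hv|\le h^2\|D^2v\|_{L^\infty}$, regardless of its shape. The first
identity follows from $\psi_h-\cI_h\psi=\cI_hu$ and Lemma~\ref{la_ext}(i). The
second follows in the same way, since every node $x$ belongs to an active pair
and then $a(x)=r(x,y)-u(y)$.

By the normalization of $\psi_h$ we have $\int u\dv\nu=O(\delta^2)$. The
left-hand side of~\eqref{eq_dual} is therefore $u(q)+O(\delta^2)$. Moreover,
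\[
\int\big(\xi_q(y)-\xi_q(Tx)\big)\dv{\pi_h}
=\int(\cI_h\xi_q-\xi_q)\dv\nu-\int\big(\cI_h(\xi_q\circ T)-\xi_q\circ T\big)\dv\mu.
\]
This term and the last term of~\eqref{eq_dual} are bounded by a multiple of
$\delta^2\int_Yw_2\lesssim\delta^2L$.
\end{proof}

\section{Random Meshes}\label{sec_rand}
Lemma~\ref{la_ext} only gives a first order bound for $\cJ(\zeta_q)$. In this
section we improve it for the Delaunay triangulation of a Poisson process
$\omega$ with intensity $n=h^{-d}L^2$. The points are almost surely in general
position, and we disregard null sets.

\subsection{Delaunay weights}\label{sec_del}
We tile $\R^d$ with cubes of diameter $h/4$. Let $G$ be the event that every
cube within distance $h$ of $Y$ contains a point of $\omega$. It has high
probability.

Suppose that $G$ holds and that $p\in Y$ lies in a Delaunay simplex with
circumradius larger than $h/2$. Its open circumball then contains an open ball
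of radius $h/2$ centred within distance $h/2$ of $p$, and hence one of the
nonempty cubes. This is impossible, so the circumball lies in $B_h(p)$. On $G$
the mesh-size is thus at most $h$, and
\[
\kappa_\omega(p)=\sum_{y\in\omega}\varphi_y(p)\delta_y
\]
is determined by $\omega\cap B_h(p)$.

To describe this dependence we define $\Lambda(v_1,\dots,v_k)\in[0,1]^k$ for
points $v_i\in\R^d$. Suppose that exactly one set of $d+1$ of the points spans a
simplex that has the origin in its interior and none of the other points in its
closed circumball. Then $\Lambda$ consists of the barycentric coordinates of the
origin in this simplex, extended by zeros. Otherwise $\Lambda=0$. On $G$, for
almost every $p\in Y$, the weights of $\kappa_\omega(p)$ are obtained by
applying $\Lambda$ to any finite subset of $\omega-p$ that contains all its
points in $B_h(0)$.

The function $\Lambda$ jumps when the triangulation changes, but it is Lipschitz
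continuous on average.

\begin{lemma}\label{la_bv}
Let $\Psi\in C^1(\R^d;\R^d)$ satisfy $\Psi(0)=0$ and $|D\Psi-I|\le t\le1/2$. If
$v_1,\dots,v_k$ are independent and uniformly distributed in $B_{2h}(0)$, then
\[
\E\big|\Lambda(\Psi v_1,\dots,\Psi v_k)-\Lambda(v_1,\dots,v_k)\big|_{\ell^1}
\lesssim tk^{d+3}.
\]
\end{lemma}

\begin{proof}
Fix all points but one and let $F(v)$ be the value of $\Lambda$ as a function of
the remaining point. The selected simplex is determined by the signs of
$O(k^{d+2})$ orientation and in-sphere determinants. These are polynomials whose
degrees are bounded in terms of $d$. Every line therefore splits into
$O(k^{d+2})$ points and intervals on which the selection is fixed. On each
interval at most $d+1$ components of $F$ are nonzero, and these are rational
functions of bounded degree with values in $[0,1]$.

It follows that $F$ has variation $O(k^{d+2})$ on every line. Its distributional
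derivative thus satisfies $|DF|(B_{4h}(0))\lesssim k^{d+2}h^{d-1}$.

For $\tau\in[0,1]$ the map $\id+\tau(\Psi-\id)$ is injective, has Jacobian at
least $2^{-d}$, and maps $B_{2h}(0)$ into $B_{3h}(0)$. Moreover,
$|\Psi-\id|\le2th$ on $B_{2h}(0)$. Integrating along this homotopy, first for
mollifications of $F$, we obtain
\[
\int_{B_{2h}(0)}|F\circ\Psi-F|_{\ell^1}\dv v\lesssim th\,|DF|(B_{4h}(0))
\lesssim tk^{d+2}h^d.
\]
This bound is uniform in the fixed points. The claim follows by replacing $v_i$
with $\Psi v_i$ for one index after another.
\end{proof}

\subsection{Cancellation of the defect}
We use the bounded differences inequality~\cite{McD89}. It states that if a
function $F$ of $k$ independent variables changes by at most $A$ whenever one
variable is changed, then $|F-\E F|\le\tau A\sqrt k$ with probability at least
$1-2e^{-2\tau^2}$. In what follows, $\cJ$ refers to $\nu'=\nu_h$.

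\begin{proposition}\label{prop_def}
Let $R\ge\delta$ and $B_{2R}(q)\subset Y$. Let $\zeta$ be a deterministic $C^2$
vector field supported in $B_R(q)$ with $|D^k\zeta|\le R^{-k}$ for $k=0,1,2$.
With high probability all discrete solutions satisfy
\[
|\cJ(\zeta)|\lesssim L^{2d+7}R^d\,h\,(h/R)^{\min\{1,d/4\}}.
\]
For every measurable choice of solutions we have
\[
\big|\E[\cJ(\zeta)\,|\,G]\big|\lesssim L^{2d+7}R^d\,h\,(h/R).
\]
\end{proposition}

\begin{proof}
Let $h^{d+1}\le\epsilon\le h$ and $t=\epsilon/R$. The map $S=\id+\epsilon\zeta$
is a diffeomorphism that equals the identity outside $B_R(q)$. For $\omega\in G$
we define the admissible measures
\[
\nu_1=\int_YS_\#\kappa_\omega(p)\dv{\nu(p)},\qquad
\nu_2=\int_Y\kappa_\omega(Sp)\dv{\nu(p)},
\]
and set $W_i(\omega)=W(\nu_i)$. Thus $\nu_1$ arises from first discretizing and
then deforming $\nu$, and $\nu_2$ from the opposite order.

\smallskip\noindent
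(i) {\em The difference $W_2-W_1$ controls the defect.} Moving the endpoints of
$\pi_h$ with $S$ gives a feasible plan for $\nu_1$. Hence
\[\begin{split}
W_1-W(\nu_h)&\le\int\big(r(x,Sy)-r(x,y)\big)\dv{\pi_h}\\
&\le\epsilon\int\zeta(y)\cdot\nabla_yr(x,y)\dv{\pi_h}+C\epsilon^2R^d.
\end{split}\]
On the other hand, \eqref{eq_conv} implies
\[
W_2-W(\nu_h)\ge\int u\dv{(\nu_2-\nu_h)}=\int\cI_hu\dv{(S_\#\nu-\nu)}.
\]
The density of $S_\#\nu-\nu$ is $-\epsilon\diver(g\zeta)+O(t^2)$, and the
remainder has integral zero and is supported in $B_R(q)$. On this ball we have
$|\cI_hu-u|\lesssim h\delta$, and $\cI_hu$ has oscillation $O(\delta R)$. Since
$t^2\delta R\le th\delta$, an integration by parts gives
\[
W_2-W(\nu_h)\ge\epsilon\int_Y\zeta\cdot\nabla u\dv\nu-Cth\delta R^d.
\]
Subtracting the two estimates we find that
\begin{equation}\label{eq_key}
\epsilon\,\cJ(\zeta)\le W_2-W_1+CR^d(\epsilon^2+th\delta).
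\end{equation}
The right-hand side does not depend on the choice of solutions.

\smallskip\noindent
(ii) {\em Both costs are concentrated.} Let $U$ be the union of the
$O((R/h)^d)$ cubes that meet $B_{2R}(q)$. We fix the points outside $U$ in any
way compatible with $G$, and argue conditionally on them in this step and the
next. Given $G$, the configurations in the cubes of $U$ are still independent.
Let $\overline W_i$ be the corresponding conditional mean of $W_i$.

Changing the configuration in one cube changes the kernels of $\nu_1$ and
$\nu_2$ on a set of measure $O(h^d)$. By Corollary~\ref{cor_stab} it changes
$W_i$ by $O(h^{d+1}\delta)$. With conditional probability at least
$1-4e^{-2L^2}$ we thus have, for $i=1,2$,
\begin{equation}\label{eq_conc}
|W_i-\overline W_i|\lesssim Lh^{d+1}\delta(R/h)^{d/2}=Lh\delta R^d(h/R)^{d/2}.
\end{equation}

\smallskip\noindent
(iii) {\em The two means almost agree.} The process $S\omega$ is Poisson with
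intensity $n(1+O(t))$ in $B_R(q)$ and intensity $n$ elsewhere. By independently
deleting and adding points in $B_R(q)$ we obtain a Poisson process $\omega'$
with intensity $n$. It equals $\omega$ outside $B_R(q)$, and the points in which
it differs from $S\omega$ have intensity $O(tn)$. If $\omega,\omega'\in G$, then
Corollary~\ref{cor_stab} gives
\[
|W_1(\omega)-W_2(\omega')|\lesssim
h\delta\int_Y\|S_\#\kappa_\omega(p)-\kappa_{\omega'}(Sp)\|\dv{\nu(p)}.
\]
The integrand vanishes outside $B_{R+h}(q)$.

For $p\in B_{R+h}(q)$ let $p+v_1,\dots,p+v_k$ be the points of $\omega$ in
$B_{2h}(p)\subset U$, and let $\Psi(v)=S(p+v)-S(p)$. The set $S(B_{2h}(p))$
contains $B_h(Sp)$, and $\omega'$ agrees with $S\omega$ on it except with
probability $O(tL^2)$. If they agree and $\omega,\omega'\in G$, then the
integrand equals
\[
\big|\Lambda(v_1,\dots,v_k)-\Lambda(\Psi v_1,\dots,\Psi v_k)\big|_{\ell^1}.
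\]
The number $k$ is Poisson distributed with mean $O(L^2)$, and given $k$ the
points $v_i$ are independent and uniform. By Lemma~\ref{la_bv} the last
expression has expectation $O(tL^{2d+6})$.

Finally, $0\le W_i\lesssim h^2$ on $G$, and the probability that $\omega$ or
$\omega'$ violates $G$ is smaller than any power of $h$. Since $\omega$ and
$\omega'$ have the same law, we conclude that
\begin{equation}\label{eq_mean}
|\overline W_1-\overline W_2|\lesssim L^{2d+6}\,th\delta R^d.
\end{equation}

\smallskip\noindent
(iv) {\em Conclusion.} We combine~\eqref{eq_key}, \eqref{eq_conc},
and~\eqref{eq_mean}, and recall that $\delta\sim hL$. With high probability,
\[
R^{-d}\cJ(\zeta)\lesssim\epsilon+\frac{L^2h^2}{\epsilon}\Big(\frac hR\Big)^{d/2}
+L^{2d+7}\frac{h^2}R.
\]
The choice $\epsilon=h(h/R)^{d/4}$ gives the first upper bound. For the second
we choose $\epsilon=h^2$, take expectations in~\eqref{eq_key}, and
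use~\eqref{eq_mean}. The lower bounds follow by replacing $\zeta$ with $-\zeta$.
\end{proof}

\subsection{Convergence of the multipliers}
It remains to decompose the vector fields $\zeta_q$ into pieces to which
Proposition~\ref{prop_def} applies.

\begin{proof}[Proof of Theorem~\ref{thm_rand}]
Fix $q\in Y$ and set $\varrho(p)=\dist(p,\partial Y\cup\{q\})$ for $p\in Y$.
Recall that $w_1(p)=(\delta+|p-q|)^{1-d}$. Summation over dyadic annuli around
$q$ shows that
\begin{equation}\label{eq_layer}
\int_{\{\varrho\le R\}}w_1\dv p\lesssim RL\qquad\text{for }R\ge h.
\end{equation}
Let $(\chi_j)$ be a Whitney partition of unity of $Y\setminus\{q\}$. Thus
$\chi_j$ is supported in a ball $B_{R_j}(q_j)$ with $R_j\sim\varrho(q_j)$ and
$B_{2R_j}(q_j)\subset Y\setminus\{q\}$, these balls have bounded overlap, and
$|D^k\chi_j|\lesssim R_j^{-k}$. We write
\[
\zeta_q=\zeta^0+\sum_{R_j\ge\delta}\chi_j\zeta_q.
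\]
Within $Y$ the remainder $\zeta^0$ is supported in $\{\varrho\le C\delta\}$.
Since $\nabla u$, and $\nabla_yr$ at active pairs, are $O(\delta)$,
estimate~\eqref{eq_layer} gives $|\cJ(\zeta^0)|\lesssim\delta^2L$ on~$G$.

By Lemma~\ref{la_green}(ii) each of the $O(h^{-d})$ other terms is $Cw_1(q_j)$
times a vector field as in Proposition~\ref{prop_def}. Moreover,
\eqref{eq_layer} implies
\[
\sum_{R\le R_j<2R}w_1(q_j)R_j^d\lesssim RL.
\]
Let $\theta=\min\{1,d/4\}$. We sum over the $O(L)$ dyadic radii $R\ge\delta$ and
use $R(h/R)^\theta\lesssim h^\theta$. With high probability this gives
\[
|\cJ(\zeta_q)|\lesssim\delta^2L+L^{2d+8}\,h\sum_RR(h/R)^\theta
\lesssim L^{2d+9}h^{1+\theta}.
\]
The bound holds with high probability for all $q$ in an $h$-net of $Y$
simultaneously. Proposition~\ref{prop_rep} and the Lipschitz bound for $u$ then
imply~(i).

For~(ii) we choose an optimal plan measurably and use the second estimate of
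Proposition~\ref{prop_def}. The same summation with $\theta=1$ gives
$|\E[\cJ(\zeta_q)\,|\,G]|\lesssim L^{2d+9}h^2$ for every $q\in Y$, and
Proposition~\ref{prop_rep} completes the proof.
\end{proof}

\begin{remarks}
(i) The exponent $2$ cannot be improved. Fix a node $x\in X$ away from the
boundary. With probability at least $3/4$ there is no point of $\omega$ within
distance $n^{-1/d}/C$ of $Tx$. An active pair $(x,y)$ then satisfies
$a(x)+b(y)=r(x,y)\gtrsim n^{-2/d}$. Hence $\veps_h\gtrsim h^2L^{-4/d}$ with
probability at least~$1/2$.

\noindent
(ii) The transport map inherits the accuracy of the multipliers. For the
quadratic cost we have $T=\id-\nabla\phi$. Replace $\nabla\phi(x)$ by the
gradient at $x$ of the least squares approximation of $\phi_h$ on $X\cap B_s(x)$
by polynomials of degree~$k$. The error is at most $C_k(s^k+\veps_h/s)$,
uniformly in $X$. For suitable $k$ and $s$ this gives every order below
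$\min\{2,1+d/4\}$.
\end{remarks}

\section{Uniform Meshes}\label{sec_unif}
A lattice has no deformation invariance. If the transport map locally preserves
the spacing of a family of lattice planes, then the discrete plan locks onto
these planes. Near a nondegenerate point of this kind the defect is coherent on
regions of diameter $h^{1/2}$, which leads to the order~$3/2$.

\begin{proof}[Proof of Theorem~\ref{thm_unif}]
The mesh-size is a fixed multiple of the lattice spacing $h$, which only changes
the constants in Section~\ref{sec_err}. Suppose that $\veps_h=o(h^{3/2})$ along
a sequence $h\to0$. Then $\max|a|+\max|b|=o(h^{3/2})$ by
Lemma~\ref{la_ext}(i) and Proposition~\ref{prop_rep}.

For the quadratic cost we have $T^{-1}=\id-\nabla\psi$ and
$H=DT^{-1}=I-D^2\psi$. The assumption implies $H(p_0)e_1=e_1$. Let $R=h^{1/2}$
and $A=D^2\partial_1\psi(p_0)$. Along a subsequence we have, locally uniformly
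and modulo~$1$,
\[
h^{-1}\partial_1\psi(p_0+RP)\to\Theta(P)=\Theta_0+\tfrac12P\cdot AP.
\]
For $\eta\in C_c^\infty(\R^d)$ we set $\eta_R(y)=\eta((y-p_0)/R)$. We write
$\langle\tau\rangle\in[-1/2,1/2)$ for the representative of $\tau$ modulo~$1$.

\smallskip\noindent
(i) Define vector valued measures $j_h$ by
\[
\int\eta\dv{j_h}=h^{-1}R^{-d}\int\eta_R(y)\,z\dv{\pi_h}.
\]
By~\eqref{eq_cacc} we have $\limsup\alpha_{\epsilon R}/h\le C$ for every fixed
$\epsilon>0$, with $C$ independent of $\epsilon$. A subsequence of $(j_h)$
therefore converges weakly to a measure with bounded density $j$. A Taylor
expansion and the interpolation estimate give
\[
\int\nabla\eta_R(y)\cdot z\dv{\pi_h}
=\int\big(\eta_R(y)-\eta_R(Tx)\big)\dv{\pi_h}+O(h^2R^{d-2})=O(h^2R^{d-2}).
\]
Dividing by $hR^{d-1}$ we see that $\diver j=0$.

\smallskip\noindent
(ii) We claim that $j_1=-g(p_0)\langle\Theta\rangle$. Let $\eta\ge0$ have compact
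support in the set where $\Theta\notin\frac12+\Z$. Constants may now depend on
$\eta$. For an active pair with $\eta_R(y)\ne0$ we have
\[
z_1=y_1-x_1-\partial_1\psi(Tx)=h(i-\tau),\qquad
\tau=\langle\partial_1\psi(Tx)/h\rangle,
\]
with an integer $i=i(x,y)$ and $|\tau|\le\frac12-c_1$ for some $c_1>0$. The claim
follows once we show that
\begin{equation}\label{eq_lock}
\int\eta_R(y)\,|i|\dv{\pi_h}=o(R^d).
\end{equation}

Fix $0<\epsilon<1$, let $K=\lfloor\epsilon R/h\rfloor$, and let $m=khe_1$ with
$1\le k\le K$. Since $DTe_1=e_1+O(R)$ in the region under consideration, we have
$T(x\pm m)=Tx\pm m+O(\epsilon h)$. The pair of nodes $(x+m,\,y+m-ihe_1)$ thus has
displacement $z-ihe_1+O(\epsilon h)$. For both pairs, $r$ agrees up to
$O(R\delta^2)=o(h^2)$ with the quadratic form $\frac12H(p_0)$ applied to the
displacement. Moreover,
\[
\tfrac12\big((z_1-ih)^2-z_1^2\big)=-\tfrac12h^2i(i-2\tau)\le-c_1h^2|i|.
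\]
Using $H(p_0)e_1=e_1$ and~\eqref{eq_opt} we obtain
\begin{multline*}
a(x+m)-a(x)+b(y+m-ihe_1)-b(y)\\
\le-c_1h^2|i|+C\epsilon h(|z|+h)+o(h^2).
\end{multline*}
We average over $k$. Replacing $b(y+m-ihe_1)$ by $b(y+m)$ changes the average by
at most $2|i|\max|b|/K=o(h^2)|i|$. We then multiply by $\eta_R(y)$ and integrate,
which gives
\begin{equation}\label{eq_shift}
\frac{c_1}2h^2\int\eta_R(y)\,|i|\dv{\pi_h}
\le\max_m|E_m|+\big(C\epsilon+o(1)\big)h^2R^d,
\end{equation}
where
\[
E_m=\int\eta_R(y)\big(a(x+m)-a(x)+b(y+m)-b(y)\big)\dv{\pi_h}.
\]

To estimate $E_m$ we replace $y$ by $Tx$ in the cut-off that multiplies $a$,
shift the summation indices by $m$, and then replace $Tx$ by $y$ again. Each
replacement costs $O(R^{d-1}h\max|a|)$. In the shift, the nodal weights change
by factors $1+O(R)$, and $\eta_R(T(x-m))=\eta_R(Tx-m)+O(R)$. All errors are
therefore bounded by $CR^{d+1}(\max|a|+\max|b|)=o(h^2R^d)$. Since $a+b=r$ on
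active pairs, we get
\[
E_m=\int\big(\eta_R(y-m)-\eta_R(y)\big)\,r(x,y)\dv{\pi_h}+o(h^2R^d).
\]
The integral is $O(\epsilon h^2R^d)$. As $\epsilon$ is arbitrary,
\eqref{eq_shift} implies~\eqref{eq_lock}.

\smallskip\noindent
(iii) Since $A$ is definite, there is $P^*=tA^{-1}e_1$ with $t\ne0$ and
$\Theta(P^*)\in\frac12+\Z$. By~(ii), the component $j_1$ has a jump of size
$g(p_0)$ across a smooth surface through $P^*$ whose normal at $P^*$ is $e_1$.
We write $P-P^*=(Q_1,Q')$ and test $\diver j=0$ with
$\chi_1(Q_1/\epsilon^{3/2})\chi_2(Q'/\epsilon)$, where $\chi_1,\chi_2$ are smooth
and compactly supported with $\chi_1(0)=\int\chi_2=1$. As $\epsilon\to0$, the
first component of $j$ contributes $\pm(g(p_0)+o(1))\epsilon^{d-1}$. The other
components contribute $O(\epsilon^{d-1/2})$ because $j$ is bounded. This is a
contradiction.
\end{proof}

\begin{remark}
The errors in~\cite[Table~3]{BH17} correspond to the experimental orders $1.71$
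and $1.47$. That example is posed on a square and is not covered by our
assumptions, but these values are compatible with the order~$3/2$.
\end{remark}

\end{document}
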